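# How Often Must Biased Agents Meet? Knowledge Acquisition from Posteriors under Unknown Missingness Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the population model of Hössjer, Díaz-Pachón and Rao, in which $n\ge2$ agents watch a common stream of exponential family data and discard data points conditionally independently. We let the retention probabilities be arbitrary unknown functions of the data, with values in $(0,1)$. The agents announce their conjugate posteriors at prescheduled meetings, separated by $\beta_1,\beta_2,\ldots$ data points, and we ask when the true parameter can be recovered from these announcements alone. For continuous data, from a regular family with an analytic one-to-one sufficient statistic, this is possible if and only if $\sum_\ell\beta_\ell^{-a}=\infty$ for every $a>0$, whatever the size of the population. For two agents and binomial data with $t$ trials, the criterion is $\sum_\ell\beta_\ell^{2-r}=\infty$ with $r=\max(2,t)$. The minimax squared error after $K$ meetings is then of order $\min\{1,1/\sum_{\ell\le K}\beta_\ell^{2-r}\}$, when all probabilities are bounded away from 0 and 1. In contrast, for both types of data, an agent who stores his own observations only needs to meet one other agent infinitely often.

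**Keywords:** Capture–recapture, exponential family, knowledge acquisition, minimax rate, missing data, sparse communication

**MSC Classification:** 60G30, 62C20, 62D10, 62F12, 91D30

## 1 Introduction

Can a group of people arrive at the truth when each of them overlooks part of the evidence, and nobody knows which part? Hössjer, Díaz-Pachón and Rao [8] have proposed a model in which this question can be made precise. Agents watch a common stream of data from an exponential family with true parameter $x_0$. Agent $A_i$ retains a data point $d$ with probability $v_i(d)$, forms a conjugate posterior, and pools it with the posteriors of others. Corollary 3 of [8] shows that the pooled beliefs settle at a compromise between the agents' biases. There may then be consensus without knowledge acquisition (KA). The correction for missing data given in [8] requires the functions $v_i$ to be known.

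Is this failure caused by the pooling rule, or do the posteriors lack the necessary information? Our starting point is that agents who look at the same data have posteriors that move together. For Bernoulli data, the numbers of successes retained by two agents have means proportional to $x_0v_1(1)$ and $x_0v_2(1)$. Their covariance is proportional to $x_0(1-x_0)v_1(1)v_2(1)$, and the unknown biases cancel from a ratio. The truth is thus encoded in the joint fluctuations of the beliefs. But these fluctuations are only seen when the agents meet, and the longer they wait, the more detail is erased by the central limit theorem.

We determine how long the agents can afford to wait. Let $\beta_\ell$ be the number of data points between meetings $\ell-1$ and $\ell$. Under the assumptions of Section 2 we obtain the following results.

1. For continuous data and any $n\ge2$ agents, KA from the announced posteriors is attainable if and only if $\sum_\ell\beta_\ell^{-a}=\infty$ for all $a>0$ (Theorem 1). Gaps of size $(\log\ell)^{100}$ are short enough, but gaps of size $\ell^{0.01}$ are not.
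2. When this condition fails, every continuous missingness mechanism, including an unbiased one, is confounded with arbitrarily small smooth perturbations of itself that have other parameter values.
3. For binomial data with $t$ trials, a single series $\sum_\ell\beta_\ell^{2-r^*}$ decides the matter. For two agents $r^*=\max(2,t)$, and no population size brings $r^*$ below $\lfloor\sqrt t\rfloor$ (Theorem 2).
4. For two agents and binomial data, with probabilities bounded away from 0 and 1, the partial sums of this series give the minimax rate (Theorem 3). For Bernoulli data the rate depends on the number of meetings, and not on the number of data points.
5. The restrictions on the gaps are the price of keeping only posteriors. They disappear for an agent who stores his own data (Proposition 3).

Earlier work falls into three groups. In distributed learning with known likelihoods, the gaps between communications may grow geometrically [13], and for consistency it is enough to communicate infinitely often [12]. Uncertainty about how signals are generated or relayed can prevent agreement and learning [1, 9], but those papers do not concern the frequency of communication.

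Second, it is the classical principle of capture–recapture that two conditionally independent lists reveal each other's selection probabilities [2, 16]. This requires records to be linked, which in our setting corresponds to a meeting after every data point. Dependence between unlinked counts is used in the parametric $N$-mixture models of [15].

Third, Duval and Hoffmann [6] and Duval [5] studied compound Poisson processes observed at equally spaced and increasingly sparse times. The principle that long blocks conceal the finer features of a step distribution is found there, and [5] gives sufficient conditions for estimation to be impossible. Our step distribution is constrained by the exponential family and by conditional independence, and only $x_0$ is of interest. Indistinguishable models must therefore be constructed within these constraints. We also obtain conditions that are both necessary and sufficient, for arbitrary schedules. To our knowledge, such criteria have not been given before for learning under unknown selection bias.

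Section 2 defines the model, and Section 3 describes which moments the meetings reveal. Continuous and binomial data are treated in Sections 4 and 5. Examples follow in Section 6 and a discussion in Section 7. All proofs of numbered results are in Appendix A.

## 2 Model for populations that meet

### 2.1 Statistical model

Data points $D_1,D_2,\ldots\in\mathcal D$ are independent with distribution $F_{x_0}$, where $F_x$ has density
$$f(d;x)=\exp[\eta(x)\cdot T(d)-B(x)]\,h(d),\qquad x\in\mathcal X\subset\mathbb R^q .$$
We consider two types of data.

**Continuous data.** Here $\mathcal D$ is an open interval and $h>0$. The statistic $T=(T_1,\ldots,T_q)$ is real analytic and one-to-one, and $1,T_1,\ldots,T_q$ are linearly independent. The natural parameter space $\Theta=\{\theta:\int e^{\theta\cdot T}h<\infty\}$ is open, and $\eta$ is a homeomorphism from $\mathcal X$ onto $\Theta$. This covers the exponential and normal distributions in Examples 2–4 of [8].

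**Binomial data.** Here $F_x=\mathrm{Bin}(t,x)$ for a known $t\ge1$, with $\mathcal X=(0,1)$ and $T(d)=d$. The case $t=1$ is Example 1 of [8].

Let $M_{ik}=1$ if $A_i$ retains $D_k$, and $M_{ik}=0$ otherwise. As in (20)–(22) of [8], the vectors $(D_k,M_{1k},\ldots,M_{nk})$ are independent. Given $D_k$, the indicators $M_{1k},\ldots,M_{nk}$ are independent, with
$$P(M_{ik}=1\mid D_k=d)=v_i(d).$$
The mechanisms $v_i:\mathcal D\to(0,1)$ are measurable and unknown. We call $(x_0,v)$, with $v=(v_1,\ldots,v_n)$, a *configuration*.

### 2.2 Meetings

The first step posterior of $A_i$ is the one based on his own retained data, without correction for missingness. Its hyperparameters are those of the prior, updated by the number of retained points and the sum of their sufficient statistics. We therefore put
$$Y_k=\big(M_{ik},\,M_{ik}T(D_k)\big)_{i=1}^n .$$
The priors are known, and the agents announce their first step hyperparameters at known deterministic times $0=N_0<N_1<N_2<\cdots$. With $\beta_\ell=N_\ell-N_{\ell-1}$, the announcements are equivalent to the independent block sums
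$$Z_\ell=\sum_{k=N_{\ell-1}+1}^{N_\ell}Y_k,\qquad \ell=1,2,\ldots\tag{1}$$
We call $(Z_1,Z_2,\ldots)$ the *transcript*. Beliefs obtained by pooling these posteriors at the meetings are functions of the transcript. This holds for any influence weights and any number of iterations, and also for the periodic scheme in Section 5.3 of [8].

### 2.3 Knowledge acquisition

**Definition 1 (Attainable knowledge.)** Knowledge is *attainable* if there are estimators $\hat x_K=\hat x_K(Z_1,\ldots,Z_K)$ such that $\hat x_K\to x_0$ in probability for every configuration. □

Equivalently, some rule turns the transcript into beliefs that concentrate at $x_0$, as in Definition 4 of [8]. Indeed, an estimator defines a point mass, and the coordinatewise median of a concentrating belief is a consistent estimator.

**Remark 1 (One agent is not enough.)** Let $f$ and $f'$ be the densities at two parameter values. The mechanisms $v_1=\frac12\min(1,f'/f)$ and $v_1'=\frac12\min(1,f/f')$ satisfy $v_1f=v_1'f'$. An isolated agent sees retained data with the same distribution in both cases. □

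## 3 Moments revealed by the meetings

For a nonempty $S\subset\{1,\ldots,n\}$, write $v_S=\prod_{i\in S}v_i$, and put $v_\emptyset=1$. The part of the data retained by all agents in $S$ is described by the measure
$$\mu_S(g)=\int g\,v_S\,dF_{x_0}.$$
We abbreviate $\mu_{\{1,2\}}$ as $\mu_{12}$. The capture–recapture identity
$$f=\frac{(v_1f)(v_2f)}{v_1v_2f}\tag{2}$$
shows that $\mu_1$, $\mu_2$ and $\mu_{12}$ determine $x_0$.

**Definition 2 (Overlap moments.)** The *overlap moments of order $r$* are the numbers $\mu_S(p(T))$, where $1\le|S|\le r$ and $p$ is a monomial of degree at most $r$. □

Since $M_{ik}^2=M_{ik}$, these are exactly the joint moments of $Y_1$ of orders $1,\ldots,r$. How well they can be estimated is governed by
$$I_K(r)=\sum_{\ell=1}^K\beta_\ell^{2-r},\qquad r\ge2 .$$
The next two results hold for general independent and identically distributed vectors $Y_k$, with block sums as in (1).

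**Proposition 1 (Estimation of cumulants.)** *Let $Y_k\in\mathbb R^p$ and $r\ge2$. All joint cumulants of $Y_1$ of order at most $r$ can be estimated from $Z_1,\ldots,Z_K$ with mean squared error at most $C/I_K(r)$. The estimators do not depend on the distribution of $Y_1$, and $C$ depends only on $p$, $r$ and an upper bound for $E|Y_1|^{2r}$.*

For the converse, let $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$, and let $Q^{*\beta}$ denote a convolution power.

**Proposition 2 (Concealment of higher moments.)** *Let $\mathcal Y\subset\mathbb Z^p$ be finite, $r\ge1$ and $\varepsilon>0$. Suppose that $Q$ and $Q'$ are distributions on $\mathcal Y$, with all point masses at least $\varepsilon$ and with the same joint moments up to order $r$. Then*
$$H^2(Q^{*\beta},Q'^{*\beta})\le C\,\|Q-Q'\|_1^2\,\beta^{1-r},\qquad\beta\ge1,$$
*where $C$ depends only on $\mathcal Y$, $r$ and $\varepsilon$.*

The factor $\|Q-Q'\|_1^2$ is what makes it possible to obtain matching rates in Theorem 3.

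## 4 Knowledge acquisition for continuous data

**Theorem 1 (Criterion for continuous data.)** *For continuous data and $n\ge2$, knowledge is attainable if and only if*
$$\sum_{\ell=1}^\infty\beta_\ell^{-a}=\infty\quad\text{for every }a>0.\tag{3}$$
*More precisely:*

*(i) If (3) holds, there is an estimator that uses only the announcements of $A_1$ and $A_2$, and converges almost surely to $x_0$ for every configuration.*

*(ii) Suppose that (3) fails. Let $(x_0,v)$ be any configuration with $v$ continuous, and let $\varepsilon>0$. For every $x$ in some neighbourhood of $x_0$ there is a configuration $(x,v')$ whose infinite transcript has a distribution that is mutually absolutely continuous with that under $(x_0,v)$. Each $v_i'-v_i$ is infinitely differentiable, compactly supported and bounded by $\varepsilon$.*

**Corollary 1 (Increasing gaps.)** *If the gaps are non-decreasing, then (3) is equivalent to*
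$$\liminf_{\ell\to\infty}\frac{\log N_\ell}{\log\ell}=1 .$$

Thus the agents must hold $N^{1-o(1)}$ meetings during the first $N$ data points, at least along a subsequence. Adding agents does not relax this requirement.

**Remark 2 (Population structure.)** Under (3), any agent who hears the first step posterior of one other agent can acquire knowledge. By Remark 1, an agent who hears nobody cannot. In the star-shaped population of [8, Example 6], the followers can therefore learn $x_0$, whereas the influencer cannot. □

**Remark 3 (Longer messages.)** Part (ii) remains true if the agents also announce the sums, over their retained data, of finitely many further bounded analytic functions. One appends these functions to $T$ in the proof, omitting any that are linearly dependent on 1 and the previous ones. □

No fixed list of such summaries can thus replace frequent meetings. Unlimited private memory can.

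**Proposition 3 (Agents who store their data.)** *For continuous or binomial data, suppose that $A_1$ stores the data points he retains in each block, and hears the first step posterior of $A_2$ at every meeting. For any infinite schedule, $A_1$ has an estimator that converges almost surely to $x_0$ for every configuration.*

The reason is that $A_1$ can estimate the mechanism $v_2$ of the other agent. He then corrects the likelihood of $A_2$, as in (26) of [8].

## 5 Knowledge acquisition for binomial data

Let $r^*=r^*(n,t)$ be the smallest $r$ such that any two configurations with the same overlap moments of order $r$ have the same parameter value.

**Theorem 2 (Criterion for binomial data.)** *For binomial data and $n\ge2$, knowledge is attainable if and only if*
$$\sum_{\ell=1}^\infty\beta_\ell^{2-r^*}=\infty .$$
*The order $r^*$ has the following properties:*

*(i) $2\le r^*(n,t)\le\max(2,t)$ for all $n\ge2$.*

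*(ii) $r^*(2,t)=\max(2,t)$.*

*(iii) $r^*(n,t)>r$ whenever $\min(n,r)(r+1)\le t+1$. In particular, $r^*(n,t)\ge\lfloor\sqrt t\rfloor$ for all $n\ge 2$.*

For $t\le2$, every infinite schedule suffices. For two agents, $t\ge3$ and gaps $\beta_\ell=\lceil\ell^\gamma\rceil$, knowledge is attainable exactly when $\gamma\le1/(t-2)$. Richer data points make the problem harder, because there are more ways of being biased about them.

**Theorem 3 (Minimax rate.)** *Consider binomial data, where either $n=2$, or $n\ge2$ and $t\le2$. Put $r=\max(2,t)$ and let $0<\varepsilon\le1/4$. Let $R_K$ be the minimax mean squared error for estimating $x_0$ from $Z_1,\ldots,Z_K$, over all configurations for which $x_0$ and all $v_i(d)$ lie in $[\varepsilon,1-\varepsilon]$. Then*
$$c\min\{1,I_K(r)^{-1}\}\le R_K\le C\min\{1,I_K(r)^{-1}\},$$
*where $c,C>0$ depend only on $n$, $t$ and $\varepsilon$.*

If the agents meet after every $\beta$ data points, as in Section 5.3 of [8], then $N=K\beta$ data points give a minimax error of order $\min\{1,\beta^{r-1}/N\}$.

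## 6 Examples of biased missing data

In the following examples, overlap moments of order two suffice. By Proposition 1 and the delta method, $x_0$ can then be estimated with error $O_p(K^{-1/2})$ for every schedule.

**Example 1 (Bernoulli distribution.)** For arbitrary mechanisms,
$$\frac{1-x_0}{x_0}=\frac{\mathrm{Cov}(M_{11}D_1,M_{21}D_1)}{E(M_{11}D_1)\,E(M_{21}D_1)} .$$
Theorem 3 shows that the rate $K^{-1/2}$ cannot be improved, however much data is collected between the meetings. □

**Example 2 (Normal distribution with known variance.)** Let $F_x=N(x,\sigma^2)$. Suppose that the mechanisms are known to have the form (24) of [8], that is,
$$v_i(d)=v_i^{\max}\exp[-s_i(d-y_i)^2/(2\sigma^2)],$$
with unknown $v_i^{\max}\in(0,1)$, $s_i\ge0$ and $y_i$. After normalization, $\mu_S$ is a normal distribution. Its mean $m_S$ and variance $\tau_S$ satisfy $\sigma^2m_S/\tau_S=x_0+\sum_{i\in S}s_iy_i$. Hence
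$$x_0=\sigma^2\Big(\frac{m_1}{\tau_1}+\frac{m_2}{\tau_2}-\frac{m_{12}}{\tau_{12}}\Big).$$
The severe condition (3) is therefore a consequence of not knowing the form of the bias. □

**Example 3 (Diverse population.)** For binomial data, suppose that there are two given disjoint groups $G_1,G_2$ of $t+1$ agents each, and that the mechanisms of each group span $\mathbb R^{t+1}$. The linear system
$$\sum_{i\in G_1}c_i\,\mu_{\{i,j\}}(1)=\mu_j(1),\qquad j\in G_2,$$
says that $\sum_ic_iv_i-1$ is orthogonal in $L^2(F_{x_0})$ to a basis. Its unique solution satisfies $\sum_ic_iv_i\equiv1$, so that $tx_0=\sum_ic_i\mu_i(T)$. The $c_i$ act as influence weights, possibly negative, that cancel the biases and can be learned from the transcript. This is the proxy variable argument of [11]. It shows that the worst case in Theorem 2 need not be typical of large populations. □

## 7 Discussion

Biased missing data need not prevent KA in the model of [8], even when the biases are unknown. The posteriors contain the truth, provided that they are compared often enough. Our estimators are not pooling rules with fixed weights, since they use the history of the announcements.

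Several questions remain. First, we have not determined $r^*(n,t)$ in general when $n\ge3$ and $t\ge3$. Theorem 2 places it between $\lfloor\sqrt t\rfloor$ and $t$. Second, Theorem 1 gives no rate of convergence, and rates would presumably depend on the smoothness of the mechanisms. Third, our schedules are deterministic, whereas agents who choose when to meet could convey information through their timing. Fourth, conditional independence cannot simply be dropped, since agents who always discard the same points behave like the single agent of Remark 1. It would be of interest to know how much dependence can be tolerated.

## A Proofs

We use Kakutani's theorem [10] in the following form. If $Q_\ell$ and $Q'_\ell$ are mutually absolutely continuous for each $\ell$, and $\sum_\ell H^2(Q_\ell,Q_\ell')<\infty$, then so are the two infinite product measures.

The joint density of $(D_1,M_{11},\ldots,M_{n1})$ is always positive. Hence the distributions of $Z_\ell$ under any two configurations are mutually absolutely continuous. If the same is true of the infinite transcripts, and the parameter values differ, then no estimator is consistent under both configurations.

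**Proof of Proposition 1.** By polarization it suffices to estimate the $j$th cumulant $\kappa_j$ of a linear form in $Y_1$, for $j\le r$. We may thus assume that $p=1$. Since $I_K(r)\le I_K(j)\le K$ for $2\le j\le r$, it is enough to obtain mean squared error $C/K$ for $j\le2$ and $C/I_K(j)$ for $j\ge3$. We use the standard bound
$$E|Z_\ell-EZ_\ell|^{2j}\le C\beta_\ell^{\,j}.\tag{A.1}$$

For $j=1$, take $\sum_{\ell\le K}Z_\ell/N_K$. For $j=2$, the statistic
$$\frac{(Z_\ell/\beta_\ell-Z_{\ell+1}/\beta_{\ell+1})^2}{1/\beta_\ell+1/\beta_{\ell+1}}$$
is unbiased for $\kappa_2$, and it has bounded variance by (A.1). Average it over disjoint pairs, and use the estimate 0 if $K=1$.

For $j\ge3$ we extend Good's formula [7], which uses roots of unity, to blocks of unequal lengths. Given $b\in[1,2]^j$, the $j-1$ homogeneous equations
$$\sum_{i=1}^jb_ic_i^a=0,\qquad a=1,\ldots,j-1,\tag{A.2}$$
have a solution $c\in\mathbb C^j$ with $|c|=1$. We claim that $\sigma=\sum_ib_ic_i^j\ne0$. Otherwise, let $\gamma_1,\ldots,\gamma_k$ be the distinct nonzero values among the $c_i$, and let $B_1,\ldots,B_k>0$ be their total weights. Then $\sum_iB_i\gamma_i^a=0$ for $a=1,\ldots,k$, which contradicts the invertibility of a Vandermonde matrix. The set of pairs $(b,c)$ with $|c|=1$ that satisfy (A.2) is compact. Hence $|\sigma|$ is bounded below by a positive constant depending only on $j$.

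Consider $j$ blocks with lengths $2^mb_1,\ldots,2^mb_j$. Denote their sums by $Z_{(1)},\ldots,Z_{(j)}$ and put $V=\sum_ic_iZ_{(i)}$. The $a$th cumulant of $V$ is $2^m\kappa_a\sum_ib_ic_i^a$. The moment–cumulant formula is a polynomial identity in $c$, so it also holds for complex $c$. Together with (A.2) it gives
$$EV=0,\qquad EV^j=2^m\sigma\kappa_j .$$
By (A.1), $E|V|^{2j}\le C2^{mj}$. The real part of $V^j/(2^m\sigma)$ is therefore unbiased for $\kappa_j$, with variance at most $C2^{m(j-2)}$.

For each $m\ge0$, divide the blocks $\ell\le K$ with $2^m\le\beta_\ell<2^{m+1}$ into groups of size $j$, leaving fewer than $j$ unused. The unused blocks contribute at most $j\sum_m2^{m(2-j)}\le2j$ to $I_K(j)$. If $I_K(j)>4j$, then the sum of $2^{m(2-j)}$ over all groups is at least $I_K(j)/(2j)$. Averaging the group estimates with weights proportional to $2^{m(2-j)}$ gives variance at most $C/I_K(j)$. If $I_K(j)\le4j$, use the estimate 0. □

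**Proof of Proposition 2.** We identify a finitely supported signed measure $\Delta$ with the Laurent polynomial $\sum_y\Delta(y)z^y$, so that convolution becomes multiplication. Let $\mathcal N$ be the space of signed measures on $\mathcal Y$ that annihilate all polynomials of degree at most $r$.

*Step 1: An algebraic representation.* We show that there is a $k\ge r$ with the following property. For all $\Delta\in\mathcal N$ and $y_1,\ldots,y_k\in\mathcal Y$, the measure $\Delta z^{y_1+\cdots+y_k}$ is a linear combination of products
$$(z^{a_1}-z^{b_1})\cdots(z^{a_{r+1}}-z^{b_{r+1}})\,z^{a_{r+2}+\cdots+a_{k+1}},\qquad a_i,b_i\in\mathcal Y .\tag{A.3}$$

Fix $b\in\mathcal Y$ and put $w_a=z^{a-b}$ for $a\in\mathcal Y$. Let $R$ be the real algebra generated by the $w_a$, and let $\mathfrak m$ be its ideal generated by the $w_a-1$. Let $R'$ be the algebra generated by the $w_a^{\pm1}$. After choosing a basis of the lattice generated by $\mathcal Y-b$, we may regard $R'$ as a Laurent polynomial ring. Then $\mathfrak mR'$ is the ideal of the point $(1,\ldots,1)$.

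The moment conditions say that $\phi=\Delta z^{-b}\in R$ has vanishing derivatives of all orders up to $r$ at this point. Hence $\phi\in(\mathfrak mR')^{r+1}$. Clearing denominators gives $m\phi\in\mathfrak m^{r+1}$ for some monomial $m$ in the $w_a$. Since $1-m\in\mathfrak m$,
$$\phi=(1-m)^{r+1}\phi+\sum_{j=0}^r(1-m)^jm\phi\in\mathfrak m^{r+1}.$$
Thus $\phi$ is a linear combination of products of $r+1$ factors $w_a-1$ and $j_0$ factors $w_a$. As $w_b=1$ and $\mathcal N$ has finite dimension, one $j_0$ serves for all $b$ and $\Delta$.

Multiplication by $z^{(j_0+r+1)b}$ now represents $\Delta z^{(j_0+r)b}$ in the form (A.3), with $j_0+r$ in place of $k$. Take $k=|\mathcal Y|(j_0+r)$. Some $b$ occurs at least $j_0+r$ times among $y_1,\ldots,y_k$, and multiplying by the remaining factors proves the claim. By working with a basis of $\mathcal N$, we may arrange that the absolute values of the coefficients sum to at most $C\|\Delta\|_1$.

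*Step 2: Fisher information.* Put $\Delta=Q'-Q\in\mathcal N$, $Q_u=Q+u\Delta$ and $p_u=Q_u^{*\beta}$ for $0\le u\le1$. Then $\dot p_u=\beta\Delta*Q_u^{*(\beta-1)}$, and $H(p_0,p_1)\le\frac12\sup_u\sqrt{J_u}$, where
$$J_u=\sum\frac{\dot p_u^2}{p_u}=\sup\Big\{\Big(\sum g\dot p_u\Big)^2:\ \sum g^2p_u\le1\Big\}.$$
For $\beta\le k$, it suffices to note that $J_u\le\beta\sum\Delta^2/Q_u$, the information in the individual steps.

Let $\beta>k$ and $\sum g^2p_u\le1$. As in [4], we use the Hoeffding decomposition [17, Section 11.4] of a function of a sum. With independent $Y_i\sim Q_u$,
$$g(Y_1+\cdots+Y_\beta)=\sum_{U\subset\{1,\ldots,\beta\}}g_{|U|}(Y_U),\qquad\sum_j\binom\beta jEg_j^2\le1 .$$
It follows that $\max|g_j|\le\varepsilon^{-j/2}\binom\beta j^{-1/2}$. Conditioning on the first $k+1$ steps gives
$$G(y_1,\ldots,y_{k+1}):=Eg(y_1+\cdots+y_{k+1}+Y_{k+2}+\cdots+Y_\beta)=\sum_{U\subset\{1,\ldots,k+1\}}g_{|U|}(y_U).$$

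By Step 1, $\dot p_u/\beta$ is a linear combination of products (A.3) convolved with $Q_u^{*(\beta-k-1)}$, with total absolute coefficient at most $C\|\Delta\|_1$. Integrating $g$ against one such term gives a mixed difference of $G$ in its first $r+1$ arguments. This removes every $U$ that does not contain $\{1,\ldots,r+1\}$, and the remaining terms are bounded by $C\beta^{-(r+1)/2}$. Consequently $J_u\le C\|\Delta\|_1^2\beta^{1-r}$. □

**Proof of Theorem 1.** We first record a domination property. On a compact set of parameter values, $f(\cdot;x)\le\bar f$, where $\bar f$ is a positive linear combination of finitely many densities of the family. To see this, cover the natural parameters by finitely many cubes in $\Theta$ and use convexity of $\theta\mapsto e^{\theta\cdot T}$. Since $\Theta$ is open, $\int e^{c|T|}\bar f<\infty$ for some $c>0$. Polynomials are dense in $L^1$ of any measure with an exponential moment, and $T$ is one-to-one. Hence polynomials in $T$ are dense in $L^1(\bar f)$.

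*Part (i), Step 1: Estimating masses of intervals.* Let $\mathcal X_j$ be compact sets increasing to $\mathcal X$. Let $\mathcal P_j$ be nested finite partitions of $\mathcal D$ into nondegenerate intervals, such that the cell containing any given point shrinks to that point. Put
$$\varepsilon_j=j^{-1}\min\{F_x(C):C\in\mathcal P_j,\ x\in\mathcal X_j\}>0 .$$
For each $C\in\mathcal P_j$ there is a polynomial $p_C$ such that $|\mu_S(p_C(T))-\mu_S(C)|\le\varepsilon_j/2$, for all $S$ and all configurations with $x_0\in\mathcal X_j$.

By (3), $I_K(r)\to\infty$ for every $r$. Moments are polynomials in cumulants, so Proposition 1 provides increasing deterministic $K_j$ and nonnegative estimates $\hat\mu_S(C)$, based on the first $K_j$ announcements of $A_1$ and $A_2$, such that
$$|\hat\mu_S(C)-\mu_S(C)|\le\varepsilon_j\quad\text{for all }C\in\mathcal P_j\text{ and }\emptyset\ne S\subset\{1,2\}\tag{A.4}$$
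with probability at least $1-2^{-j}$, whenever $x_0\in\mathcal X_j$. By the Borel–Cantelli lemma, almost surely (A.4) holds for all large $j$. We work on this event.

Write $F=F_{x_0}$, and let $g_{S,j}$ equal $\hat\mu_S(C)/F(C)$ on $C\in\mathcal P_j$. For large $j$ it differs by at most $1/j$ from the conditional expectation of $v_S$ given $\mathcal P_j$. By martingale convergence, $g_{S,j}\to v_S$ boundedly and $F$-almost everywhere.

*Part (i), Step 2: The estimator.* Motivated by (2), define
$$\Lambda_j(x)=\sum_{C\in\mathcal P_j}\Big|\hat\mu_{12}(C)-\hat\mu_2(C)\min\Big\{2,\frac{\hat\mu_1(C)}{F_x(C)}\Big\}\Big| .$$
Let $\tilde x_j$ be the first point of a fixed dense sequence in $\mathcal X$ at which the continuous function $\Lambda_j$ is within $1/j$ of its infimum. Put $\hat x_K=\tilde x_j$ for $K_j\le K<K_{j+1}$.

Step 1 gives $\Lambda_j(x_0)\to0$, and hence $\Lambda_j(\tilde x_j)\to0$. If $\rho_j$ equals $F_{\tilde x_j}(C)/F(C)$ on $C\in\mathcal P_j$, this implies that
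$$\int v_2\,\big|v_1-\min\{2,g_{1,j}/\rho_j\}\big|\,dF\to0 .$$
Since $v_2>0$ and $0<v_1<2$, we conclude that $\rho_j\to1$ in $F$-measure. As $\int\rho_j\,dF=1$, Scheffé's lemma gives convergence in $L^1(F)$. Thus $F_{\tilde x_j}(C)\to F(C)$ for every cell $C$ of every partition.

Suppose that $\tilde x_j\not\to x_0$. Along a subsequence, $\eta(\tilde x_j)-\eta(x_0)=\tau_ju_j$, where $\tau_j\ge\tau>0$ and the unit vectors $u_j$ converge to some $u$. The function $u\cdot T$ is continuous and not constant. Hence there are cells $C,C'$, with compact closures in $\mathcal D$, such that $\inf_{C'}u\cdot T-\sup_Cu\cdot T=2\gamma>0$. For large $j$ in the subsequence,
$$\frac{F_{\tilde x_j}(C')}{F_{\tilde x_j}(C)}\ge e^{\gamma\tau}\frac{F(C')}{F(C)},$$
which is a contradiction. This proves (i).

*Part (ii), Step 1: Matching the overlap moments.* Choose $a$ with $\sum_\ell\beta_\ell^{-a}<\infty$, and an integer $r\ge\max(3,2a+2)$. Let $\Pi$ be the finite-dimensional space of functions on $\mathcal D$ that are polynomials in $T$ of degree at most $r$. We construct $v'$ so that
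$$\int p\,v'_S\,dF_x=\int p\,v_S\,dF_{x_0}\quad\text{for all }p\in\Pi\text{ and }S\ne\emptyset.\tag{A.5}$$

Let $\chi:\mathcal D\to[0,1]$ be smooth, compactly supported and not identically zero. By decreasing $\varepsilon$ we may assume that $\varepsilon<v_i<1-\varepsilon$ on its support. Put $\gamma=\varepsilon/2$, $\xi_i(\tau)=\cos(3^i\tau)$ and $\xi_U=\prod_{i\in U}\xi_i$. A sum $\sum_ie_i3^i$ with integers $|e_i|\le2$ vanishes only if all $e_i$ do. Therefore the average over $\tau\in[0,2\pi]$ satisfies
$$\mathrm{av}(\xi_U\xi_V)=2^{-|U|}\,1(U=V).\tag{A.6}$$
For a family $u=(u_U)_{U\neq\emptyset}$ of elements of $\Pi$, define
$$\tilde v_i(d,\tau;u)=v_i(d)+\chi(d)\Big[\gamma\xi_i(\tau)+\sum_{U:\,\min U=i}u_U(d)\,\xi_{U\setminus\{i\}}(\tau)\Big].$$
We will take $v_i'(d)=\tilde v_i(d,\lambda d;u)$, with $\lambda$ large and $u$ small.

Let $\Phi_{x,\lambda}(u)$ be the family of linear forms on $\Pi$, indexed by $S\ne\emptyset$, on the left side of (A.5). Define $\Phi(u)$ in the same way, but with $x=x_0$ and with $v'_S(d)$ replaced by $\mathrm{av}\prod_{i\in S}\tilde v_i(d,\cdot\,;u)$. These are polynomial maps of degree at most $n$ between spaces of the same finite dimension. By dominated convergence and the Riemann–Lebesgue lemma, the coefficients of $\Phi_{x,\lambda}$ tend to those of $\Phi$ as $x\to x_0$ and $\lambda\to\infty$.

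By (A.6), $\Phi(0)$ is the right side of (A.5), and the derivative of $\Phi$ at 0 is given by
$$[\Phi'(0)u]_S(p)=\sum_{\emptyset\ne U\subset S}\Big(\frac\gamma2\Big)^{|U|-1}\int p\,u_U\,\chi^{|U|}\,v_{S\setminus U}\,dF_{x_0}.$$
This map is block triangular with respect to inclusion. Its diagonal blocks are positive multiples of the forms $\int p\,u_S\,\chi^{|S|}\,dF_{x_0}$. These are positive definite on $\Pi$, since a nonzero analytic function cannot vanish on an interval. Hence $\Phi'(0)$ is invertible.

Apply the implicit function theorem, with the coefficients of the polynomial map as parameters. For all $x$ near $x_0$ and all large $\lambda$, it gives a solution of $\Phi_{x,\lambda}(u)=\Phi(0)$ that is so small that $|v_i'-v_i|\le\varepsilon$. Then $0<v_i'<1$, each $v_i'-v_i$ is smooth with compact support, and (A.5) holds.

*Part (ii), Step 2: Comparing the transcripts.* Say that a data point has pattern $U$ if exactly the agents in $U$ retain it. For $U\ne\emptyset$, the points with pattern $U$ are described by the measure
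$$\nu_U=\sum_{S\supset U}(-1)^{|S\setminus U|}\mu_S,$$
which has a positive density. By (A.5), $\nu_U$ has the same mass, and gives $T$ the same moments up to order $r$, under both configurations.

The numbers $n_U$ of points of each pattern in a block thus have the same multinomial distribution in both cases. Given these numbers, the sums of $T$ over the different nonempty patterns are independent. The block sum $Z_\ell$ is a function of the numbers and these sums.

We use Theorem 19.5 of [3]. It concerns independent and identically distributed vectors with a nonsingular covariance matrix and finite moments of order $r\ge3$, such that some convolution power of their distribution has a nonzero absolutely continuous component. The distribution of a centred and scaled sum of $k$ such vectors is then within $o(k^{-(r-2)/2})$, in total variation, of its Edgeworth expansion. This expansion depends only on $k$ and the moments up to order $r$.

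The theorem applies to $T(D)$ when $D$ has the normalized distribution $\nu_U$. All moments are finite, and the covariance matrix is nonsingular by linear independence. Moreover, the map $(d_1,\ldots,d_q)\mapsto\sum_jT(d_j)$ has the analytic Jacobian $\det[T_i'(d_j)]$. This is not identically zero, since $T_1',\ldots,T_q'$ are linearly independent. It is therefore nonzero almost everywhere, and the $q$th convolution power is absolutely continuous.

It follows that, given $n_U=k$, the two distributions of the sum for pattern $U$ are within $C(1+k)^{-(r-2)/2}$ in total variation. Each $n_U$ is binomial, and it exceeds half of its mean except with probability exponentially small in $\beta_\ell$. The two distributions of $Z_\ell$ are consequently within $C\beta_\ell^{-(r-2)/2}\le C\beta_\ell^{-a}$ in total variation. Since $H^2$ is at most the $L^1$ distance, Kakutani's theorem proves (ii). In particular, knowledge is not attainable when (3) fails. □

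**Proof of Corollary 1.** Since $N_\ell\ge\ell$, the lower limit is at least 1. If $\sum_\ell\beta_\ell^{-a}<\infty$, then monotonicity shows that $\ell\beta_\ell^{-a}$ is bounded. Hence $N_\ell\ge c\ell^{1+1/a}$, and the lower limit exceeds 1. Conversely, if it exceeds $1+\gamma$ for some $\gamma>0$, then $\beta_\ell\ge N_\ell/\ell\ge\ell^\gamma$ for large $\ell$. The series then converges for $a>1/\gamma$. □

**Proof of Proposition 3.** Use $\mathcal X_j$, $\mathcal P_j$ and $\varepsilon_j$ from the proof of Theorem 1, with partitions into singletons for binomial data. Agent $A_1$ knows the block sums of the vectors
$$\big((M_{1k}1_C(D_k))_{C\in\mathcal P_j},\ M_{2k},\ M_{2k}T(D_k)\big).$$
Their first two moments include $\mu_1(C)$, $\mu_{12}(C)$, $\mu_2(1)$ and $\mu_2(T)$. Since $I_K(2)=K\to\infty$, Proposition 1 and the Borel–Cantelli lemma apply as before. Almost surely, they give nonnegative estimates of $\mu_1(C)$ and $\mu_{12}(C)$ that are eventually within $\varepsilon_j$ of these values, and estimates $\hat m_j\to\mu_2(T)/\mu_2(1)$.

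Let $\hat v_j=\min\{1,\hat\mu_{12}(C)/\hat\mu_1(C)\}$ on $C\in\mathcal P_j$, with value 1 if the denominator vanishes. Then $\hat v_j\to v_2$ almost everywhere. By dominated convergence, the concave functions
$$\theta\mapsto\theta\cdot\hat m_j-\log\int\hat v_j\,e^{\theta\cdot T}h$$
converge pointwise on the natural parameter space, the integral being a sum for binomial data. The limit is strictly concave, and its gradient vanishes at $\eta(x_0)$. The convergence is locally uniform [14, Theorem 10.8]. Maximizers therefore exist for large $j$, and they converge to $\eta(x_0)$. □

**Proof of Theorem 2.** *Upper bound on $r^*$.* The overlap moments of order $\max(2,t)$ determine $\mu_1$, $\mu_2$ and $\mu_{12}$, by polynomial interpolation on $\{0,\ldots,t\}$. They then determine $x_0$ by (2).

*Property (iii).* Put $J=\min(n,r)$ and give all agents the same mechanism $u$. The overlap moments of order $r$ are
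$$\sum_df(d;x)\,u(d)^jd^a,\qquad1\le j\le J,\quad0\le a\le r .$$
Since $J(r+1)\le t+1$, we can let $u$ take each of $J$ distinct values $c_1,\ldots,c_J\in(0,1)$ at $r+1$ points or more.

A linear relation between the gradients of these moments with respect to $u$ reads $\sum_jj\,u(d)^{j-1}p_j(d)=0$ for all $d$, where the $p_j$ are polynomials of degree at most $r$. For each $k$, the polynomial $\sum_jjc_k^{j-1}p_j$ then has $r+1$ zeros, so it vanishes. A Vandermonde argument gives $p_j=0$ for all $j$. The Jacobian thus has full row rank. By the implicit function theorem, every small change of $x$ can be compensated by a change of $u$. Hence $r^*>r$.

Taking $r=1$ completes the proof of (i). Taking $r=\lfloor\sqrt t\rfloor-1$, when $t\ge4$, gives the last claim of (iii).

*Property (ii).* Only $t\ge3$ remains. Let $f=f(\cdot;\frac12)$, $f'=f(\cdot;\frac12+\delta)$ and $\rho=f/f'$. For small $\delta>0$ we have $|\rho-1|\le C_t\delta$. Put $b=10C_t\delta$ and
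$$v_1=\frac12,\qquad v_1'=\rho\Big(\frac12+(-1)^db\Big),\qquad v_2=\frac1{2\rho+(-1)^d(\rho-1)/b},\qquad v_2'=\rho v_2 .\tag{A.7}$$
All four mechanisms take values in $[\frac14,\frac34]$ when $\delta$ is small. With $\Delta(d)=(-1)^df(d)$, direct calculation gives
$$v_1'f'-v_1f=b\Delta,\qquad v_2'f'-v_2f=0,\qquad v_1'v_2'f'-v_1v_2f=\tfrac b2\Delta .\tag{A.8}$$
Since $\Delta(d)=2^{-t}(-1)^d\binom td$ annihilates polynomials of degree less than $t$, the overlap moments of order $t-1$ agree. Hence $r^*(2,t)\ge t$.

*Necessity of the criterion.* If the series converges, then $r^*\ge3$. There are two configurations with different parameter values and the same overlap moments of order $r^*-1$. The support of $Y_1$ is the same finite subset of $\mathbb Z^{2n}$ for both. Proposition 2 bounds $H^2$ for block $\ell$ by $C\beta_\ell^{2-r^*}$, and Kakutani's theorem applies.

*Sufficiency of the criterion.* Let $m$ be the true vector of overlap moments of order $r^*$. If the series diverges, Proposition 1 and the Borel–Cantelli lemma give estimates $\hat m_j$ such that, almost surely, $|\hat m_j-m|\le1/j$ for all large $j$.

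Let $\Gamma_k$, for $k\ge3$, be the compact set of configurations with all coordinates in $[1/k,1-1/k]$. Choose the smallest $k$ for which $\Gamma_k$ contains a configuration with moment vector within $1/j$ of $\hat m_j$. Estimate $x_0$ by the smallest parameter value of such a configuration, or by $1/2$ if there is no such $k$. For large $j$, the chosen $k$ is at most the first index for which $\Gamma_k$ contains the true configuration. By compactness and continuity, every limit point of the chosen configurations has moment vector $m$. By the definition of $r^*$, its parameter value is $x_0$. □

**Proof of Theorem 3.** *Upper bound.* The vector $Y_1$ is bounded. Truncate the cumulant estimates of Proposition 1 to a fixed bounded range that contains all possible values. The resulting estimates of the overlap moments of order $r$ have mean squared error at most $C/I_K(r)$. By interpolation, so do the estimates of the point masses $\mu_1(d)$, $\mu_2(d)$ and $\mu_{12}(d)$. We truncate these to $[\varepsilon^{t+2},1]$, where the true values lie. On this range,
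$$x_0=\frac1t\sum_{d=0}^td\,\frac{\mu_1(d)\mu_2(d)}{\mu_{12}(d)}$$
is a Lipschitz function of the point masses. Plugging in and truncating to $[\varepsilon,1-\varepsilon]$ gives the upper bound.

*Lower bound.* We compare the parameter values $\frac12$ and $\frac12+\delta$, with $f$, $f'$ and $\rho$ as in the previous proof. If $t\le2$, take $v_i=\frac12$ and $v_i'=\rho/2$ for all $i$. If $t\ge3$ and $n=2$, use (A.7). For $\delta$ below a constant, both configurations belong to the class under consideration, and their overlap moments of order $r-1$ agree.

The corresponding distributions $Q,Q'$ of $Y_1$ have point masses at least $\varepsilon^{t+n}$, and $\|Q-Q'\|_1\le C\delta$. The last bound is immediate for $t\le2$. For $t\ge3$ it follows from (A.8) and inclusion–exclusion.

By Proposition 2 and subadditivity of $H^2$ over products, the distributions of $(Z_1,\ldots,Z_K)$ satisfy $H^2\le C\delta^2I_K(r)$. Take $\delta=c\min\{1,I_K(r)^{-1/2}\}$, with $c$ so small that $H\le\frac12$. Every test between the two configurations then has error probabilities that sum to at least $\frac12$. Hence every estimator has mean squared error at least $\delta^2/16$ under one of them. □
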